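# Overlapping Tilings Can Make Linear Offline Policy Evaluation Diverge at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the guarantees of the linear direct method (DM) for offline policy evaluation extend. Miyaguchi (2021) proved that linear DM with one refining tiling is consistent without regularity assumptions on the dynamics. In practice, tile coding overlays several shifted tilings. We show that in dimension $d\ge2$ the usual shifts destroy the guarantee. For every discount factor in $(0,1)$ and every refinement schedule allowed by that result, there is an instance with uniform i.i.d. data, an infinitely smooth density ratio and an affine Q-function on which the error diverges in probability along a subsequence. In the plane we find the exact boundary. For i.i.d. data with density bounded above and below, and Lipschitz ratios bounded away from zero, linear DM is uniformly consistent if and only if a bipartite graph formed by the shifts is connected. Finally, we list all feature spaces containing the constants for which linear DM is well posed under all dynamics, policies and discount factors.

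## 1 Introduction

Offline policy evaluation (OPE) asks for the value of a policy given a fixed set of recorded transitions. One of its simplest tools is linear DM, also known as LSTD$Q$ (Lagoudakis and Parr, 2003). Since linear models are rarely correct, its behavior under misspecification matters.

Miyaguchi (2021) showed that the limiting error of linear DM is proportional to the inner product of a Bellman residual and a density-ratio residual. The formula requires *compatibility*, the invertibility of the projected Bellman equation. That paper gives a sufficient condition for compatibility (Proposition 9). It deduces that a single refining tiling is consistent (Proposition 10), with a rate when the density ratio is Lipschitz (Proposition 11). It identifies the extension beyond tabular features as its first limitation.

The nearest extension is tile coding as it is normally used, with several shifted copies of one grid (Albus, 1975; Sutton and Barto, 2018). These features are local and piecewise constant, and their span contains that of a single tiling. One would expect the guarantees to survive.

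We show that they do not. Least squares on overlapping tilings acts at long range: a bounded target can produce a fit of size $\log m$, where $1/m$ is the tile width. No positive discount factor absorbs this growth. In two dimensions we determine exactly which shifts cause the failure. We also determine all features with an intercept for which compatibility is automatic.

Table 1: Linear DM with refining tilings. The terms are defined in Section 2.

| | Tilings | Density ratio | Outcome |
|---|---|---|---|
| Miyaguchi (2021) | one | arbitrary | consistent |
| Theorem 1(a) | disconnected | smooth, positive | worst-case error diverges |
| Theorem 1(b) | disconnected | smooth | inconsistent on a fixed instance |
| Theorem 2 | connected ($d=2$) or axis-wise | Lipschitz, bounded below | uniformly consistent |

Section 2 fixes the setting, and Section 3 states the results. Sections 4 and 5 discuss earlier work and limitations. Complete proofs are in the appendices.

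## 2 Preliminary

### 2.1 Basic Notation

The state-action space is $\mathcal X=\mathcal S\times\mathcal A=[0,1]^d$, and the first coordinate belongs to the state. The data density $\mu$ on $\mathcal X$ is bounded above and away from zero. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. The oscillation $\operatorname{osc}f$ is the essential supremum of $f$ minus its essential infimum.

### 2.2 Problem Setup

Fix $\gamma\in(0,1)$. An instance consists of $\mu$, an initial density $p_0$, a transition density $p_T$, a reward density on $[0,1]$ with mean $\bar r$, and a policy density $\pi$. Put
$$p_0^\pi(s,a)=p_0(s)\pi(a|s),\qquad v_\pi(s)=\int v(s,a)\pi(a|s)\,da,\qquad (Pv)(x)=\int v_\pi(s')p_T(s'|x)\,ds'.$$
The Q-function, the value, the marginal target density and the density ratio are
$$Q^\pi=(I-\gamma P)^{-1}\bar r,\qquad J=\int p_0^\pi Q^\pi,\qquad \nu=(1-\gamma)\sum_{t\ge0}\gamma^tP^{\dagger t}p_0^\pi,\qquad w=\nu/\mu,$$
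where $P^\dagger$ advances a density by one step.

The estimator knows $p_0$ and $\pi$. It observes $n$ i.i.d. records $(X_i,R_i,S_i')$ with $X_i\sim\mu$. Such data satisfy the mixing assumption of Miyaguchi (2021).

**Definition 1** (Regular instances). *$\mathcal P_B$ is the set of instances with $1/B\le\mu\le B$, $w\ge1/B$, and $w$ being $B$-Lipschitz.*

### 2.3 Tile Coding with Several Tilings

**Definition 2** (Tile coding). *Fix offsets $O=\{o_1,\dots,o_L\}\subset[0,1)^d$. At integer resolution $m$, tiling $j$ consists of the cubes $(z+o_j+[0,1)^d)/m$, $z\in\mathbb Z^d$, intersected with $\mathcal X$. The space $\mathcal F_m$ is spanned by the indicators of all tiles.*

The grid hyperplanes of all tilings cut $\mathcal X$ into boxes, which we call *cells*. Their sides lie between $c/m$ and $1/m$, where $c>0$ depends only on $O$.

**Definition 3** (Offset graph). *For $d\ge2$, the bipartite graph $G$ has the distinct first coordinates of the offsets on one side and the distinct second coordinates on the other. Each offset $o_j$ contributes the edge $(o_{j1},o_{j2})$.*

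Coordinates may be relabeled, provided the first remains a state coordinate. We call $O$ *axis-wise* if each $o_j$ differs from $o_1$ in at most one coordinate.

**Definition 4** (Admissible schedule). *A schedule $m=m(n)$ is admissible if $m\to\infty$ and $m^d/\sqrt n\to0$.*

These are the schedules of Proposition 10 in Miyaguchi (2021).

### 2.4 Linear Direct Estimators

Let $\mathcal F$ be a finite-dimensional space of bounded functions, with orthogonal projection $\Pi$. Define an operator $\hat A$ on $\mathcal F$ and a vector $\hat b\in\mathcal F$ by
$$\langle u,\hat Av\rangle=\frac1n\sum_iu(X_i)\{v(X_i)-\gamma v_\pi(S_i')\},\qquad \langle u,\hat b\rangle=\frac1n\sum_iu(X_i)R_i .$$
Linear DM solves $\hat A\hat Q=\hat b$ and returns $\hat J=\int p_0^\pi\hat Q$. This agrees with Algorithm 1 of Miyaguchi (2021), run with any basis of $\mathcal F$, whenever the empirical covariance is invertible. If $\hat A$ is singular, we count the error as infinite.

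The expectations of $\hat A$ and $\hat b$ are $A=\Pi(I-\gamma P)|_{\mathcal F}$ and $b=\Pi\bar r$. The space $\mathcal F$ is *compatible* with the instance if $A$ is invertible.

## 3 Main Results

### 3.1 Divergence under Disconnected Offsets

Let $Q(x)=\frac1{2(1-\gamma)}+\frac14(x_1-\frac12)$.

**Theorem 1.** *Let $d\ge2$, let $G$ be disconnected, let $\gamma\in(0,1)$, and let $\mu\equiv1$.*

*(a) For every $\varepsilon\in(0,1)$ there are smooth positive $p_0,\pi$ and, for all large $m$, an MDP $\mathcal M_m$ with*
$$w=p_0^\pi,\qquad Q^\pi=Q,\qquad |p_T(s'|x)/p_0(s')-1|\le\varepsilon,$$
*such that the following holds. Along every admissible schedule, linear DM with $\mathcal F_m$ on $\mathcal M_m$ satisfies*
$$|\hat J-J|^{-1}=O_P\big(m^{1+d/2}/\sqrt n\big).\tag{1}$$
*In particular, $|\hat J-J|\to\infty$ in probability.*

*(b) For every admissible schedule there is a single instance, with $w\in C^\infty(\mathcal X)$ and $Q^\pi=Q$, on which $|\hat J-J|\to\infty$ in probability along a subsequence of sample sizes.*

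*Proof.* (Sketch.) When $G$ is disconnected, a certain stripe pattern agrees locally both with a member of $\mathcal F_m$ and with a function orthogonal to $\mathcal F_m$. We cut both off on a logarithmic scale and subtract. The difference is bounded, but its projection has stripes of any prescribed amplitude. A small rank-one change of the dynamics feeds these stripes back into the regression target and makes $A$ singular. The full proof is in Appendix B. ∎

#### 3.1.1 Implications and Interpretations

**The usual offsets are disconnected.** If $L\ge2$ and the offsets are pairwise distinct in each of the two coordinates, then $G$ consists of $L$ disjoint edges. This covers the diagonal offsets $j(1,\dots,1)/L$ and, almost surely, independent uniform offsets. It also covers the offsets $j(1,3,5,\dots)/L \bmod 1$ with $L$ a power of two, as recommended in Sutton and Barto (2018, Section 9.5.4).

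**Adding a tiling can destroy consistency.** The instance in (b) meets the data and smoothness hypotheses of Propositions 10 and 11 of Miyaguchi (2021). Both $Q^\pi$ and $w$ are within $O(1/m)$ of $\mathcal F_m$ in the supremum norm. The single tiling is consistent on this instance, while the larger space is not. The assumption that fails is compatibility.

### 3.2 Consistency under Connected Offsets

**Theorem 2.** *Suppose that $d=2$ and $G$ is connected, or that $O$ is axis-wise. For every $\gamma\in(0,1)$, every $B$ and every admissible schedule,*
$$|\hat J-J|=O_P\big(1/m+\sqrt{m^d/n}\big)\quad\text{uniformly over }\mathcal P_B.$$

The instances of Theorem 1(a) all lie in one class $\mathcal P_B$. The two theorems therefore give an exact criterion in the plane.

**Corollary 3.** *Let $d=2$. Fix $\gamma\in(0,1)$ and an admissible schedule. Then $\hat J-J\to0$ in probability, uniformly over $\mathcal P_B$ for every $B$, if and only if $G$ is connected.*

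For example, the offset $(0,0)$ alone is safe in this sense. Adding $(\frac12,\frac12)$ makes it unsafe, and further adding $(\frac12,0)$ makes it safe again. Any planar design can be repaired without changing its cells by adding at most $L-1$ tilings that connect $G$.

### 3.3 Features That Are Always Compatible

We now drop all assumptions on $w$. Let $\mathcal F$ be any finite-dimensional space of bounded functions containing the constants, and put
$$\delta(\Pi)=\sup_{0\le g\le1}\operatorname{osc}(\Pi g).$$

**Proposition 4.** *If $\gamma\delta(\Pi)<1$, then $\mathcal F$ is compatible with every MDP and policy. If $\gamma\delta(\Pi)>1$, it is incompatible with some MDP and policy.*

For disconnected offsets and uniform data, $\delta(\Pi)\ge c\log m$ for large $m$ (Appendix B.1). The opposite extreme can be described completely.

**Theorem 5.** *Fix $\mu$. The space $\mathcal F\ni1$ is compatible with every MDP, policy and $\gamma\in(0,1)$ if and only if, up to null sets, one of the following holds.*

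1. *There are disjoint sets $C_1,\dots,C_k$ with union $U$ such that $\mathcal F$ consists of the functions that are constant on each $C_i$ and, outside $U$, equal their $\mu$-average over $U$.*
2. *$\mathcal F$ is spanned by $1$ and contrasts $1_{C_i}-1_{C_i'}$, where all the sets are disjoint and $\mu(C_i)=\mu(C_i')$.*

Tabular features are case 1 with $U=\mathcal X$. So any condition on $\mathcal F\ni1$ and $\mu$ that guarantees compatibility at all discount factors, as Proposition 9 of Miyaguchi (2021) does, can admit only these small variations of them. In particular, it cannot admit a nonconstant continuous feature.

## 4 Related Work

Instability of off-policy linear methods is classical (Baird, 1995; Tsitsiklis and Van Roy, 1996). Gordon (1995) showed that averaging fitters are stable and that fitters which exaggerate differences can diverge. Proposition 4 adapts that idea to invertibility. Kolter (2011) gave a finite example in which the fixed point is arbitrarily poor although the value function is nearly realizable. These examples choose the features or the sampling distribution to cause the failure. Theorem 1 uses standard features, uniform sampling and any discount factor, and its failure persists under refinement.

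Perdomo et al. (2023) and Amortila et al. (2023, 2026) analyze linear OPE through instance-dependent invertibility and coverage quantities. We ask when a given feature family controls such quantities. The role of the Lebesgue constant in misspecified regression is studied in *Beyond Least Squares* (2026). Van der Laan and Kallus (2026) avoid Bellman completeness by fitting the occupancy ratio, whereas we keep the estimator unchanged.

Several tools have earlier sources:

- Brown, Harris and Parks (1993) studied functions orthogonal to overlapping tilings.
- Our cutoff follows the classical example $z\log|z|$, which shows that the projection onto gradient fields is unbounded on $L^\infty$.
- Theorem 2 combines superapproximation (Nitsche and Schatz, 1974), the $\sqrt\gamma$-contraction in the occupancy norm (Hallak et al., 2016), and the bias identity of Miyaguchi (2021).
- Theorem 5 is an analogue, for the oscillation seminorm, of the description of contractive projections by Douglas (1965).

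## 5 Concluding Remarks

The consistency of a single tiling does not extend to the usual overlapping tile codings, even with smooth $Q^\pi$ and $w$. For regular planar instances, connectivity of the offset graph decides uniform consistency.

**Limitation.** The examples are worst cases, with one transition parameter tuned to make $A$ singular. They do not show that typical problems fail. In Theorem 1(a) the MDP depends on $m$. In Theorem 1(b) the ratio vanishes on part of the space and the transition density is unbounded. We treat only unregularized linear DM.

**Future Work.** For $d\ge3$, some offset sets are covered by neither Theorem 1 nor Theorem 2. An exact criterion there remains open.

## A Sampling Bounds

Put $E=\hat A-A$ and $\lambda=\sqrt{m^d/n}$.

**Lemma 6.** *Suppose $\langle1,P(v^2)\rangle\le C\|v\|^2$ for all $v\in\mathcal F_m$. For deterministic $u,v\in\mathcal F_m$,*
$$\|E\|=O_P(m^d/\sqrt n),\qquad \|\hat b-b\|=O_P(\lambda),$$
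$$\|Ev\|+\|E^*v\|=O_P(\lambda\|v\|),\qquad \langle u,Ev\rangle=O_P(\|u\|\|v\|_\infty/\sqrt n).$$
*The constants depend only on $C$, $O$, $d$ and the bounds on $\mu$.*

*Proof.* Members of $\mathcal F_m$ are constant on cells, and cells have mass at least $cm^{-d}$. Hence the vector $\phi$ of an orthonormal basis satisfies $|\phi(x)|^2=O(m^d)$, and so does $\phi_\pi$.

The five quantities $E$, $\hat b-b$, $Ev$, $E^*v$ and $\langle u,Ev\rangle$ are centered averages of i.i.d. copies of
$$\phi(\phi-\gamma\phi_\pi)^\top,\qquad \phi R,\qquad \phi\,(v-\gamma v_\pi),\qquad v\,(\phi-\gamma\phi_\pi),\qquad u\,(v-\gamma v_\pi).$$
Here functions with subscript $\pi$ are evaluated at $S'$ and the others at $X$. By Jensen's inequality and the hypothesis, $\mathbb E\,v_\pi(S')^2\le C\|v\|^2$.

The second moments, in Frobenius or Euclidean norm, are therefore at most constant multiples of $m^{2d}$, $m^d$, $m^d\|v\|^2$, $m^d\|v\|^2$ and $\|u\|^2\|v\|_\infty^2$. Apply Chebyshev's inequality. ∎

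## B Proof of Theorem 1

In this appendix $\mu\equiv1$ and $G$ is disconnected. The symbol $C_0$ denotes constants that depend only on $O$ and $d$.

### B.1 A Bounded Function with a Large Projection

Choose one component of $G$. Let $\alpha$ be the continuous, 1-periodic, piecewise linear function with knots at the values $o_{j1}$, equal to $1$ at the knots in that component and $0$ at the others. Define $\beta$ in the same way from the values $o_{j2}$. Then
$$\alpha(o_{j1})=\beta(o_{j2})\quad\text{for all }j.\tag{2}$$
Since $G$ is disconnected, $\sigma=\alpha'$ is a nonzero periodic step function of mean zero. Write $\sigma_m(x)=\sigma(mx_1)$.

Fix a ball in $\mathcal X$ with center $x^*$ and radius $R$, and fix $\Lambda\ge1$. Call the concentric ball of radius $Re^{-\Lambda-1}$ its *core*. By mollifying a ramp, choose a smooth nondecreasing $\zeta$ that equals $0$ on $(-\infty,0]$ and $\Lambda$ on $[\Lambda+1,\infty)$, with $\zeta'$ and $\zeta''$ bounded by absolute constants. Put
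$$\ell(x)=\zeta\big(\log(R/|x-x^*|)\big).$$
Thus $\ell\ge0$, $\ell=\Lambda$ on the core, and $\ell=0$ outside the ball.

**Lemma 7.** *If $mR\ge e^\Lambda$, there are $f_0\in\mathcal F_m$ and $h_0\perp\mathcal F_m$, supported within distance $\sqrt d/m$ of the ball, such that*
$$\|f_0-\ell\sigma_m\|_\infty\le C_0,\qquad \|h_0-\ell\sigma_m\|_\infty\le C_0.$$

*Proof.* In this proof, $O(\cdot)$ hides only $C_0$. Let $U=(x_1-x_1^*)\ell$ and $V=(x_2-x_2^*)\ell$. At distance $r$ from $x^*$ we have $\nabla\ell=O(1/r)$ and $\nabla^2\ell=O(1/r^2)$, and both vanish on the core. Therefore
$$\nabla U=\ell e_1+O(1),\qquad\nabla V=\ell e_2+O(1),\qquad \nabla^2U,\ \nabla^2V=O(e^\Lambda/R)=O(m).$$

Assign each jump of $\sigma$ to one tiling whose first offset is at that knot. Let $a_j$ be the jump assigned to tiling $j$, or zero if there is none. Then $\sum_ja_j=0$. With braces denoting fractional parts,
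$$\sigma(t)=-\sum_ja_j\{t-o_{j1}\},$$
because both sides are mean-zero step functions with the same jumps.

The point $x-\{mx-o_j\}/m$ is the lower corner of the cube of tiling $j$ that contains $x$. Hence
$$f_0(x)=m\sum_ja_j\,U\big(x-\{mx-o_j\}/m\big)$$
belongs to $\mathcal F_m$. Taylor's formula and $\sum_j a_j=0$ give
$$f_0=-\sum_ja_j\nabla U\cdot\{mx-o_j\}+O(1)=\ell\sigma_m+O(1).$$

Next put $W(x)=V(x)\big(\alpha(mx_1)-\beta(mx_2)\big)$ and $h_0=m^{-1}\partial_1\partial_2W$. Then
$$h_0=\partial_2V\,\sigma(mx_1)-\partial_1V\,\beta'(mx_2)+O(1)=\ell\sigma_m+O(1).$$
Fix a cube of tiling $j$ and fix $x_3,\dots,x_d$. The integral of $\partial_1\partial_2W$ over the resulting square is an alternating sum of the values of $W$ at its four corners. These values vanish by (2). Since $h_0$ is supported in $\mathcal X$, its integral over every tile is zero. ∎

In particular, $f_0-h_0$ is bounded by $2C_0$ and has projection $f_0$. Take $R=1/4$ and $\Lambda=\log(m/4)-1$. The core then has radius $1/m$, so $\operatorname{osc}f_0\ge\Lambda\operatorname{osc}\sigma-2C_0$. This proves $\delta(\Pi)\ge c\log m$ for large $m$.

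### B.2 Block Instances

Given $\Lambda$, a *block* consists of:

- a slab $\{x\in\mathcal X:x_1\in I\}$, where $I$ is an interval;
- a ball whose concentric double lies in the slab;
- a smooth probability density $\omega$ that is a product over the coordinates, is supported in the slab, and gives the core mass at least $1/2$.

Take blocks $1,2,\dots$ with disjoint slabs, and positive weights summing to one. Write $\omega_j(s,a)=q_j(s)\pi_j(a)$. Let $p_0$ be the weighted mixture of the $q_j$. The policy is $\pi_j$ on slab $j$ and uniform elsewhere.

From a point $x$ in slab $j$, the next state has density
$$q_j(s')\big(1+\tau_jg_j(x)\kappa_j(s_1')\big).$$
We call $(\tau_j,g_j,\kappa_j)$ the *perturbation* of block $j$. We require that $g_j$ and $\kappa_j$ be bounded, that $g_j$ be supported in slab $j$, and that
$$\langle\omega_j,g_j\rangle=\langle\omega_j,\kappa_j\rangle=0,\qquad|\tau_j|\,\|g_j\|_\infty\|\kappa_j\|_\infty\le\varepsilon.\tag{3}$$
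From outside the slabs, the next state has density $q_1$.

By (3), these are probability densities and $P^\dagger\omega_j=\omega_j$. Hence $w=\nu=p_0^\pi$, whatever the perturbations are.

Put $\bar r=Q-\gamma PQ$, which lies in $[\frac14,\frac34]$. Let the reward be uniform on $[\bar r-\frac14,\bar r+\frac14]$. Then $Q^\pi=Q$, and
$$\hat J-J=\langle w,\hat Q-Q\rangle.\tag{4}$$

### B.3 Making One Block Singular

**Lemma 8.** *There is $\Lambda$, depending only on $\gamma,\varepsilon,O,d$, with the following property. Fix $k$ blocks, their weights, and the perturbations of the first $k-1$. For each large $m$ there is a perturbation of block $k$ such that (1) holds along every admissible schedule.*

*Proof.* Write $\omega=\omega_k$. Constants other than $C_0$ may depend on $\Lambda$ and on everything fixed in the lemma, but not on $m$ or $n$. Since $\mathcal F_m$ contains a full tiling, $\Pi\to I$ strongly on $L^2$, and $\|u-\Pi u\|=O(1/m)$ for Lipschitz $u$.

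**Step 1: the function $g$.** Let $\chi\in\mathcal F_m$ be the indicator of the union of the tiles of tiling 1 that meet the ball. Let $\bar\omega$ be the cellwise average of $\omega$. Put $h_1=cm(\omega-\bar\omega)\chi$, where the constant $c>0$ is small enough that $|h_1|\le1$.

This function has zero mean on each cell, so $h_1\perp\mathcal F_m$. The density $\omega$ is not constant on the ball, because the core has at least half its mass. Some partial derivative of $\omega$ is thus bounded away from zero on a fixed box in the ball, and
$$\langle\omega,h_1\rangle=cm\int\chi(\omega-\bar\omega)^2\gtrsim1/m.$$
Choose the sign in $h=h_0\pm h_1$ so that $|\langle\omega,h\rangle|\ge\langle\omega,h_1\rangle$. Put
$$f=f_0-\frac{\langle\omega,f_0-h\rangle}{\langle\omega,\chi\rangle}\chi,\qquad g=f-h.$$
Both functions are supported in slab $k$ for large $m$. Lemma 7 and $\langle\omega,\chi\rangle\ge1/2$ give
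$$\Pi g=f,\qquad\langle\omega,g\rangle=0,\qquad\|g\|_\infty\le C_0,\qquad\|f-\ell\sigma_m\|_\infty\le C_0.$$
Moreover $\langle\omega,f\rangle=\langle\omega,h\rangle=\langle\omega-\Pi\omega,h\rangle$, so
$$|\langle\omega,f\rangle|\asymp1/m.\tag{5}$$

**Step 2: the function $\kappa$.** Put $D=Q-\Pi Q$, so that $\|D\|=O(1/m)$. On each interval between consecutive grid points of the first coordinate, let $\kappa_1(x_1)=m(x_1-\bar x_1)$, where $\bar x_1$ is the $\omega$-conditional mean of $x_1$ on that interval. Set $\kappa_1=0$ on intervals of zero mass.

Then $|\kappa_1|\le1$. Since $\omega$ is a product, $\omega\kappa_1$ has zero integral on every cell and is orthogonal to $\mathcal F_m$. The conditional variance of $x_1$ is of order $m^{-2}$ on intervals where its marginal density is bounded away from zero. Thus
$$\langle\omega\kappa_1,D\rangle=\tfrac14\langle\omega\kappa_1,x_1\rangle\gtrsim1/m.$$
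Put $\kappa=\sigma_m-\langle\omega,\sigma_m\rangle\pm\kappa_1$ and $\rho=\omega\kappa$, with the sign chosen so that
$$|\langle\rho,D\rangle|\gtrsim1/m.\tag{6}$$
We have $\|\kappa\|_\infty\le C_0$ and $\langle\omega,\kappa\rangle=0$.

Periodic averaging gives $\langle\omega,\sigma_m\rangle\to0$ and $\langle\omega,\ell\sigma_m^2\rangle\to\langle\omega,\ell\rangle\int_0^1\sigma^2$. Since $\omega\kappa_1\perp f$, we obtain
$$\langle\rho,f\rangle\ge\frac\Lambda2\int_0^1\sigma^2-C_0-o(1).\tag{7}$$

**Step 3: the number $\tau$.** Let $P_0$ be the transition operator with block $k$ unperturbed. It is a fixed finite sum of maps $u\mapsto a_i\langle\rho_i,u\rangle$ with bounded functions $a_i,\rho_i$.

An $L^2$ solution of $u=\gamma P_0u$ is bounded, and hence zero by contraction in the supremum norm. As $P_0$ has finite rank, $I-\gamma P_0$ is invertible on $L^2$. Also $\|\Pi P_0-P_0\|\to0$. Therefore $A_0=(I-\gamma\Pi P_0)|_{\mathcal F_m}$ has a uniformly bounded inverse for large $m$.

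Let $v=A_0^{-1}f$. Because $f$ is supported in slab $k$, (5) gives $\|P_0f\|=O(1/m)$. From $v-f=\gamma A_0^{-1}\Pi P_0f$ we get
$$\|v-f\|+\|P_0v\|=O(1/m).\tag{8}$$
Set $\tau=1/(\gamma\langle\rho,v\rangle)$. By (7) and (8), a choice of $\Lambda$ depending only on $\gamma,\varepsilon,O,d$ ensures (3) for large $m$. With this perturbation,
$$Pu=P_0u+\tau\langle\rho,u\rangle g,\qquad Au=A_0u-\frac{\langle\rho,u\rangle}{\langle\rho,v\rangle}f.$$
In particular, $Av=0$.

We need two more population estimates. First, $P_0^\dagger w=w$ and $v=f+\gamma\Pi P_0v$ imply
$$(1-\gamma)\langle w,v\rangle=\langle w,v-\gamma P_0v\rangle=\langle w,f\rangle-\gamma\langle w-\Pi w,P_0v\rangle.$$
The last term is $O(m^{-2})$, and $\langle w,f\rangle$ is a fixed positive multiple of $\langle\omega,f\rangle$. Hence
$$|\langle w,v\rangle|\gtrsim1/m.\tag{9}$$

Second, let
$$z=b-A\Pi Q=\Pi(I-\gamma P)D=-\gamma\Pi P_0D-\frac{\langle\rho,D\rangle}{\langle\rho,v\rangle}f.$$
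Each coefficient $\langle\rho_i,D\rangle=\langle\rho_i-\Pi\rho_i,D\rangle$ is $o(1/m)$, so $\|P_0D\|=o(1/m)$. Consequently,
$$\|z\|=O(1/m),\qquad\langle\rho,A_0^{-1}z\rangle=-\langle\rho,D\rangle+o(1/m).\tag{10}$$

**Step 4: the sample.** The density of the next state-action pair is bounded uniformly in $m$, so Lemma 6 applies. Admissibility and $d\ge2$ give $\|E\|=o_P(1)$ and $\lambda=o(1/m)$. With probability tending to one, $A_0+E$ therefore has a uniformly bounded inverse. Define
$$\hat z=\hat b-\hat A\Pi Q,\qquad\hat t=(A_0+E)^{-1}\hat z,\qquad\hat v=(A_0+E)^{-1}f.$$
Lemma 6 gives $\|\hat z-z\|+\|Ev\|=O_P(\lambda)$. Together with (10), this yields
$$\|\hat v-v\|+\|\hat t-A_0^{-1}z\|=o_P(1/m).$$
By (6), (9) and (10), with probability tending to one,
$$|\langle\rho,\hat t\rangle|\ge c/m,\qquad|\langle w,\hat v\rangle|\ge c/m.\tag{11}$$

Suppose $\hat A\hat Q=\hat b$. Put $e=\hat Q-\Pi Q$ and $y=\langle\rho,e\rangle/\langle\rho,v\rangle$. The equation $\hat Ae=\hat z$ reads $e=\hat t+y\hat v$. Pairing it with $\rho$ gives
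$$y\,\langle\rho,v-\hat v\rangle=\langle\rho,\hat t\rangle.\tag{12}$$
Let $u=(A_0^{-1})^*\Pi\rho$, a deterministic vector of bounded norm. We have $v-\hat v=A_0^{-1}E\hat v$ and $\|f\|_\infty=O(1)$. Lemma 6 and (8) then give
$$\langle\rho,v-\hat v\rangle=\langle u,Ef\rangle+\langle E^*u,\hat v-f\rangle=O_P(n^{-1/2}+\lambda/m)=O_P\big(m^{d/2-1}/\sqrt n\big).$$
Finally, (4), (11) and (12) show that, with probability tending to one,
$$|\hat J-J|=\big|y\langle w,\hat v\rangle+\langle w,\hat t-D\rangle\big|\ge\frac{c^2m^{-2}}{|\langle\rho,v-\hat v\rangle|}-O_P(1/m).$$
Since $m^{1+d/2}/\sqrt n\le m^d/\sqrt n\to0$, the first term dominates and (1) follows. ∎

### B.4 Completion of the Proof

For (a), apply Lemma 8 to one block whose slab is all of $\mathcal X$ and whose density is positive.

For (b), we add blocks one at a time. Each has its slab bounded away from $\{x_1=0\}$ and its density compactly supported in its core. The weights are proportional to numbers $t_1=1,t_2,\dots$.

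Once block $j$ and $t_j$ are chosen, Lemma 8 provides $n_j>n_{j-1}$ and a perturbation of block $j$ such that, at sample size $n_j$,
$$\mathbb P(|\hat J-J|>j)>1-1/j.\tag{13}$$

We claim that for small $\eta_j>0$, (13) survives the addition of any blocks inside $\{x_1<\eta_j\}$ of total weight below $\eta_j$. Take $\eta_j$ small enough that this region misses the existing slabs. Couple the two samples so that they agree unless some $X_i$ falls in it, which has probability at most $n_j\eta_j$.

When the samples agree, all next states lie in the old slabs, where the policy is unchanged. Thus $\hat A$ and $\hat b$ are unchanged. If $\hat A$ is invertible, (4) shows that the error changes by at most $2\eta_j\|\hat Q-Q\|_\infty$. Both inequalities in (13) are strict, so the claim follows by taking $\eta_j$ small.

Now place block $j$ inside $\{x_1<\min_{i<j}\eta_i\}$, and choose
$$0<t_j\le2^{-j}\min\{\eta_1,\dots,\eta_{j-1},\|\omega_j\|_{C^j}^{-1}\}.$$
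The instance containing all the blocks satisfies (13) for every $j$. Its ratio is proportional to $\sum_jt_j\omega_j$, which converges with all its derivatives. ∎

## C Proof of Theorem 2

**Lemma 9.** *Under the hypotheses of Theorem 2, $\|(I-\Pi)(wv)\|\le C\|v\|/m$ for all $v\in\mathcal F_m$ and $m\ge2$, uniformly over $\mathcal P_B$.*

*Proof.* **Axis-wise offsets.** In one variable, every initial segment ending at a grid point is a union of tiles of one tiling. So tiling 1 and its shifts along axis $i$ span all step functions on their common refinement. The space $\mathcal F_m$ is the sum of these spaces over $i$. It is therefore closed under multiplication by functions constant on the tiles of tiling 1. Such a function approximates $w$ uniformly within $C/m$, which proves the bound.

**Connected planar offsets.** By taking adjoints, it suffices to show that $wh$ is within $C\|h\|/m$ of $\mathcal F_m^\perp$ whenever $h\perp\mathcal F_m$. Multiplication by $\mu$ maps this complement onto the Lebesgue complement, and it commutes with multiplication by $w$. We may thus use the Lebesgue inner product.

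For a vertex $p$ of the cell grid, let $W(p)$ be the integral of $h$ over $[0,p_1]\times[0,p_2]$. If $p$ is a tile corner or a boundary vertex, this rectangle is null or a union of tiles of one tiling. So $W(p)=0$ at such vertices. Call the remaining vertices *free*. The integral of $h$ over a cell is the mixed difference of $W$ at the cell's corners.

Let the two sides of $G$ have $n_1$ and $n_2$ vertices. Consider a window formed by $n_1$ consecutive interior vertical lines and $n_2$ consecutive interior horizontal lines. The tile corners in this window form a copy of the edge set of $G$.

If all mixed differences in the window vanish, then $W(p)=a(p_1)-a'(p_2)$ there for some functions $a,a'$. These functions agree across every edge of $G$, so connectivity forces $W=0$ in the window. There are finitely many window patterns. Equivalence of norms, summed over all windows, gives
$$\sum_pW(p)^2\le C\sum_{\text{cells}}\Big(\int_{\text{cell}}h\Big)^2\le C\|h\|^2/m^2.\tag{14}$$

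For free $p$, let $\psi_p$ be the cellwise constant function supported on the four cells at $p$, with integral $1$ on the northeast and southwest cells and $-1$ on the other two. Then $\|\psi_p\|\le Cm$. Also $\psi_p\perp\mathcal F_m$, because $p$ is not a corner of any tile. We can write
$$h=h'+\sum_{p\text{ free}}W(p)\psi_p,$$
where $h'$ has zero mean on each cell and $\|h'\|\le\|h\|$.

Let $\bar w$ be the cellwise average of $w$. The function $\bar wh'+\sum_pw(p)W(p)\psi_p$ is orthogonal to $\mathcal F_m$. Its distance from $wh$ is at most $C\|h\|/m$, by the Lipschitz bound, the bounded overlap of the $\psi_p$, and (14). ∎

We now prove the theorem. The ratio $w$ is bounded above, since it is Lipschitz and has $\mu$-mean one. From $\gamma P^\dagger\nu\le\nu$ and Jensen's inequality,
$$\gamma\int(Pv)^2\,d\nu\le\gamma\int P(v^2)\,d\nu\le\int v^2\,d\nu.$$
As $w\ge1/B$, the operator $P$ is bounded on $L^2(\mu)$ and the hypothesis of Lemma 6 holds. The Cauchy–Schwarz inequality in $L^2(\nu)$ also gives
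$$\langle wv,(I-\gamma P)v\rangle\ge(1-\sqrt\gamma)\|v\|^2/B.$$
By Lemma 9, for $v\in\mathcal F_m$,
$$\langle\Pi(wv),Av\rangle\ge\big((1-\sqrt\gamma)/B-C/m\big)\|v\|^2.$$
Thus $\|A^{-1}\|\le C$ for large $m$, and $Q^\sharp=A^{-1}b$ has bounded norm.

The residual $(I-\gamma P)Q^\sharp-\bar r$ is orthogonal to $\mathcal F_m$. Hence
$$(1-\gamma)\Big(\int p_0^\pi Q^\sharp-J\Big)=\langle w-\Pi w,(I-\gamma P)Q^\sharp-\bar r\rangle=O(1/m).$$
Lemma 6 gives $\|E\|=o_P(1)$, and therefore
$$\|\hat Q-Q^\sharp\|=\|\hat A^{-1}(\hat b-b-EQ^\sharp)\|=O_P(\lambda).$$
Since $p_0^\pi/\mu\le w/(1-\gamma)$ is bounded, the theorem follows. All constants are uniform over $\mathcal P_B$. ∎

## D Proofs for Section 3.3

### D.1 Proposition 4

If $f=\gamma\Pi Pf$, then $\operatorname{osc}f\le\gamma\delta(\Pi)\operatorname{osc}f$. When $\gamma\delta(\Pi)<1$, the function $f$ is constant and hence zero.

Suppose $\gamma\delta(\Pi)>1$. Choose $0\le g\le1$ and sets $U_0,U_1$ of positive measure such that $f=\Pi g$ satisfies $\inf_{U_1}f-\sup_{U_0}f>1/\gamma$.

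The state space is nonatomic. So there are disjoint state sets $S_0,S_1$ of positive measure such that the sections of $U_i$ over $S_i$ have positive measure. Let $\pi$ be uniform on those sections, and let $q_i$ be uniform on $S_i$. Define
$$p_T(\cdot|x)=q_0+tg(x)(q_1-q_0),\qquad t=\Big(\gamma\int(q_1-q_0)f_\pi\Big)^{-1}\in(0,1).$$
Then $Af$ is constant. Since $A1=1-\gamma$ and $f$ is nonconstant, $A$ is singular. ∎

### D.2 Theorem 5

By Proposition 4, we must classify the spaces with $\delta(\Pi)\le1$. Expectations below are under $\mu$.

**Sufficiency.** In case 1, the function $\Pi g-\mathbb Eg+\mathbb E[g|U]$ takes only the values $\mathbb E[g|C_i]$ and $\mathbb E[g|U]$. In case 2, $|\Pi g-\mathbb Eg|\le\frac12\operatorname{osc}g$. Both cases give $\delta(\Pi)\le1$.

**Necessity.** The space of constants falls under case 1, so assume $\dim\mathcal F\ge2$. Let $\phi$ be the vector of an orthonormal basis of the mean-zero part of $\mathcal F$, and let $T$ be the compact support of its distribution. Put
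$$N(u)=\mathbb E(u\cdot\phi)_+=\mathbb E(u\cdot\phi)_-.$$
Since $\Pi g(x)-\Pi g(x')=\mathbb E[g\,(\phi(x)-\phi(x'))\cdot\phi]$, the condition $\delta(\Pi)\le1$ says that $N\le1$ on $T-T$.

Let $u$ be an extreme point of $\operatorname{conv}(T-T)$. Then $u\in T-T$ and $u\ne0$. Let $Y_+$ and $Y_-$ be independent, distributed as $\phi$ under the probability measures $(u\cdot\phi)_\pm\,d\mu/N(u)$. Orthonormality gives
$$u=\mathbb E[(u\cdot\phi)\phi]=N(u)\,\mathbb E[Y_+-Y_-].$$
We have $N(u)\le1$ and $0\in T-T$. Extremality therefore forces $N(u)=1$ and $Y_+-Y_-=u$ almost surely.

Independent variables with a constant difference are constant. So $u\cdot\phi$ is supported on two level sets $C,C'$ of $\phi$, each of positive measure. Having mean zero, it is a multiple of $1_C/\mu(C)-1_{C'}/\mu(C')$.

The extreme points span the whole space, because $\phi$ has identity covariance. Choose a basis among them, and join the two level sets of each basis element by an edge. Call the union of the sets in a connected component a *group*. The mean-zero part of $\mathcal F$ then consists exactly of the functions that are constant on these level sets, have mean zero on each group, and vanish elsewhere. On a level set $C$ in a group $U$,
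$$\Pi g=\mathbb Eg+\mathbb E[g|C]-\mathbb E[g|U].$$

If there is one group, we are in case 1. Otherwise, take any two groups $U,U'$ and their lightest level sets $C,C'$. For $g=1_C+1_{U'\setminus C'}$, the values of $\Pi g$ on $C$ and $C'$ differ by
$$2-\mu(C|U)-\mu(C'|U').$$
This difference is at most $1$, while each conditional probability is at most $1/2$. Both therefore equal $1/2$. Every group thus consists of two level sets of equal mass, which is case 2. ∎
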